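\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Download Cost Bounds for Cache-Aided Private Information Retrieval with Unknown and Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private information retrieval (PIR) of one of $K\geq 2$ messages from $N\geq 2$ replicated, non-colluding databases, for a user who has cached a fraction $r$ of the bits of every message at random positions hidden from the databases. Wei, Banawan and Ulukus bounded the optimal normalized download cost between two piece-wise linear functions of $r$, which agree for small and for large $r$ and differ by at most $\frac16$. We give a short, self-contained proof of these results. For the achievability, we assemble the queries from two kinds of blocks that are decoded separately. The construction has no rounds, and it treats corner and non-corner points together. For the converse, one three-step entropy estimate gives every line of the bound. For the gap, we show at each finite $K$ that, for $r\leq\frac1{N+1}$, the achievable cost lies between $\frac{K}{K+1}f(r)$ and $f(r)$, where $f(r)=\frac{N(1-r)^2}{N-1+r}$. This needs only the mediant and Cauchy--Schwarz inequalities, and it replaces both the monotonicity lemma and the asymptotic analysis of the original proof.
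\end{abstract}

\section{Introduction}
In private information retrieval (PIR), formulated by Chor et al. \cite{Chor}, a user obtains one of $K$ messages from $N$ databases, and no single database may learn which one. For long messages, Sun and Jafar \cite{SunJafar} showed that the least download per message bit is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. Tandon \cite{Tandon} showed that a cache whose size is a fraction $r$ of the library lowers this cost by exactly the factor $1-r$, if the databases know what is cached.

Wei, Banawan and Ulukus \cite{WBU} showed that the user does better when the cache consists of message bits whose positions the databases do not know. Their main result is a pair of bounds on the optimal cost, which meet in two ranges of $r$ and are never more than $\frac16$ apart. The proof has three parts. The outer bound comes from an iterative scheme, counted round by round and followed by memory-sharing. The inner bound combines an interference lemma with an induction lemma, each a chain of mutual information relations. The gap is found by proving, through an identity between products of binomial sums, that the outer bound grows with $K$, and then estimating these sums as $K\to\infty$.

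Later work has varied the model. Reference \cite{WBUpartial} treats partially known prefetching, and keeps the round-based scheme and the two-lemma converse. Reference \cite{Seo} lets the user prefetch random linear combinations, and reference \cite{Stark} studies cache-aided private updating. We know of no earlier simplification of the proof in \cite{WBU}.

In this paper, we prove both bounds, the matching ranges and the constant $\frac16$, without using any result of \cite{WBU}. Each of the three parts becomes shorter.
\begin{enumerate}
\item \emph{Achievability.} We prescribe the number $\mu_m$ of sums that a database returns for each set of $m$ messages, and show that every choice with $\mu_{m+1}\geq(N-1)\mu_m$ can be realized. The cache size, message size and download are linear in $\mu$, so Theorem~\ref{thm:outer} follows by substitution. At the corner points the resulting queries are those of \cite{WBU}. The simplification lies in how they are built and verified.
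\item \emph{Converse.} We track the conditional entropies of the individual answers, without conditioning on the cache. One inequality then does the work of both lemmas.
\item \emph{Gap.} We show that the comparison of the outer bound with its limiting curve is a single inequality $y_0y_2\leq y_1^2$ between three counts, and that it follows from the log-concavity of $\mu$. No comparison between different values of $K$ is needed.
\end{enumerate}

Several ingredients come from earlier work. Downloading an interference sum from one database, and the same sum plus a desired bit from each of the others, is the basic step of \cite{Chor,Shah,TSC} and of the retrieval paths in \cite{Samy}. The numbers, or probabilities, of sums of each size serve as design parameters for other PIR problems in \cite{MPIR,WHS}; see also the linear programming approach of \cite{HWS}. Revealing the messages one at a time and changing the desired index by privacy is the converse method of \cite{SunJafar}, and charging for the entropy of the cache is taken from \cite{WBU}. The limiting curve, and the idea of testing the gap at the corners of the inner bound, are also from \cite{WBU}. That convolution preserves log-concavity is classical \cite{Hoggar}; we prove the case that we use.

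\section{System Model}
We work in the model of \cite{WBU}, with $K\geq2$ and $N\geq2$.\footnote{The proofs of Theorems~\ref{thm:outer} and \ref{thm:inner} also hold as written for $N=1$, with $0^0=1$.} Write $[K]=\{1,\dots,K\}$ and $W_{i:j}=(W_i,\dots,W_j)$, which is empty if $i>j$. Every database holds the messages $W_1,\dots,W_K$, which are independent and uniform on $\{0,1\}^L$. For each message, the user independently picks a uniformly random set of $rL$ positions and stores the bits at these positions.\footnote{Thus $r$ is rational. If one admits any real $r$ and caches $\lfloor rL\rfloor$ bits, the converse is unchanged. The outer bound extends by continuity, since the user can discard a random part of the cache.} We write $\mathbb H$ for the positions and $Z$ for the stored bits. The databases are told neither.

To retrieve $W_k$, the user sends a query $Q_n^{[k]}$ to database $n$ and receives an answer $A_n^{[k]}$. The queries are formed from $\mathbb H$ and private randomness, and each answer is determined by its query and the messages:
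\begin{align}
I\big(W_{1:K};\mathbb H,Q^{[k]}_{1:N}\big)&=0, \label{indep}\\
H\big(A_n^{[k]}\mid Q_n^{[k]},W_{1:K}\big)&=0. \label{answer}
\end{align}
For all $n$ and $k$, a scheme must meet the privacy and reliability constraints
\begin{align}
\big(Q_n^{[k]},A_n^{[k]},W_{1:K}\big)&\sim\big(Q_n^{[1]},A_n^{[1]},W_{1:K}\big), \label{privacy}\\
H\big(W_k\mid Z,\mathbb H,Q^{[k]}_{1:N},A^{[k]}_{1:N}\big)&=o(L), \label{reliability}
\end{align}
where $\sim$ denotes equality in distribution. The download is $D=\sum_{n=1}^N H(A_n^{[k]})$. It does not depend on $k$, and for answers of fixed length it is at most the number of returned bits. The optimal normalized download cost $D^*(r)$ is the infimum of the limiting values of $D/L$ over such schemes as $L\to\infty$.

\section{Main Results and Discussions}\label{sec:results}
The statements in this section are due to \cite{WBU}, where they appear as Theorems~1 and 2, Corollaries~2 and 3, and the gap statement of Lemma~5. For $0\leq s\leq K-1$, let
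\begin{align}
z_s&=\binom{K-2}{s-1},\qquad u_s=N\sum_{i=0}^{K-1-s}\binom{K-1}{s+i}(N-1)^i, \label{zu}\\
d_s&=N\sum_{i=0}^{K-1-s}\binom{K}{s+1+i}(N-1)^i, \label{ds}
\end{align}
where $z_0=0$. Let $L_s=z_s+u_s$ and $r_s=z_s/L_s$.

\begin{theorem}[Outer bound]\label{thm:outer}
We have $0=r_0<r_1<\cdots<r_{K-1}=\frac1{N+1}$. Let $\bar D$ be the piece-wise linear function that joins the points $(r_s,d_s/L_s)$, $0\leq s\leq K-1$, and the point $(1,0)$. With unknown and uncoded prefetching, $D^*(r)\leq\bar D(r)$ for every caching ratio $r$.
\end{theorem}

We prove Theorem~\ref{thm:outer} in Section~\ref{sec:ach}. There, $z_s$ and $u_s$ count the cached and uncached bits of a message, and $d_s$ counts the downloaded bits.

\begin{theorem}[Inner bound]\label{thm:inner}
With unknown and uncoded prefetching, for every caching ratio $r$,
\begin{align}
D^*(r)\geq\tilde D(r)=\max_{1\leq m\leq K}\ell_m(r),\qquad\text{where}\quad \ell_m(r)=\sum_{j=0}^{m-1}\frac{1-(m-j)r}{N^j}.
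\end{align}
\end{theorem}

We prove Theorem~\ref{thm:inner} in Section~\ref{sec:conv}. The line $\ell_m$ is the one indexed by $i=K+2-m$ in \cite{WBU}. To locate the corners of $\tilde D$, put $G_m=1+N+\cdots+N^{m-1}$, $\rho_m=1/G_m$ and $\ell_0=0$. The definition of $\ell_m$ gives
\begin{align}\label{lines}
\ell_m(r)=1-mr+\frac{\ell_{m-1}(r)}{N},\qquad \ell_m(r)-\ell_{m-1}(r)=\frac{1-rG_m}{N^{m-1}}.
\end{align}
By the second identity, $\tilde D=\ell_K$ on $[0,\rho_K]$, and $\tilde D=\ell_m$ on $[\rho_{m+1},\rho_m]$ for $1\leq m<K$. It also shows that $\ell_m(\rho_m)=\ell_{m-1}(\rho_m)$, so the first identity yields
\begin{align}\label{corners}
\tilde D(\rho_m)=\frac{N(G_m-m)}{(N-1)G_m},\qquad 1\leq m\leq K.
\end{align}

\begin{corollary}[Optimal tradeoff for low and high caching ratios]\label{cor:match}
With $r_{K-2}=\frac{K-2}{(N+1)K+N^2-2N-2}$, we have
\begin{align}
D^*(r)=\bar D(r)=\tilde D(r)=
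\begin{cases}
\ell_K(r), & 0\leq r\leq \frac{1}{1+N+\cdots+N^{K-1}},\\[2pt]
(1-r)\left(1+\frac1N\right)-r, & r_{K-2}\leq r\leq\frac1{N+1},\\[2pt]
1-r, & \frac1{N+1}\leq r\leq 1.
\end{cases}
\end{align}
For $K=3$, these ranges cover $[0,1]$.
\end{corollary}

\begin{proof}
It suffices to place both ends of each of the three segments of $\bar D$ on the stated line. By the binomial theorem,
\begin{align*}
(z_0,u_0,d_0)=(0,\,N^K,\,NG_K),\qquad (z_1,u_1,d_1)=\Big(1,\,G_K-1,\,\frac{N(G_K-K)}{N-1}\Big).
\end{align*}
So $d_0/L_0=\ell_K(0)$, $r_1=\rho_K$, and $d_1/L_1=\ell_K(\rho_K)$ by \eqref{corners}. For $s=K-2$ and $s=K-1$, the triples are $(K-2,\,N(K+N-2),\,N(K+N-1))$ and $(1,N,N)$. Both satisfy $d_s=u_s(1+\frac1N)-z_s$, so both corners lie on $\ell_2$. The corner $s=K-1$ and the point $(1,0)$ lie on $\ell_1(r)=1-r$. For $K=3$, we have $r_{K-2}=r_1$.
\end{proof}

\begin{theorem}[Worst-case gap]\label{thm:gap}
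For all $N\geq2$, $K\geq2$ and $0\leq r\leq1$, we have $\bar D(r)-\tilde D(r)\leq\frac16$. For $N=2$ and $r=\frac1{15}$, this difference tends to $\frac16$ as $K\to\infty$.
\end{theorem}

We prove Theorem~\ref{thm:gap} in Section~\ref{sec:gap}.

\section{Achievability Proof}\label{sec:ach}
Every downloaded bit will be a \emph{sum}, modulo $2$, of one bit from each message in some set $S\subseteq[K]$. We call $S$ the \emph{support} of the sum.

\subsection{Motivating Example: $K=3$ Messages, $N=2$ Databases}
Let $a_i,b_i,c_i$, $1\leq i\leq7$, be the bits of $W_1,W_2,W_3$, each message being listed in a secret random order. The user has cached $a_1,b_1,c_1$ and wants $W_1$. Table~\ref{tab:example} shows the eight downloads of \cite{WBU} for $r=\frac17$, regrouped by the interference that they contain.

\begin{table}[ht]
\centering
\caption{The blocks for $K=3$, $N=2$, $r=\frac17$.}
\label{tab:example}
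\medskip
\begin{tabular}{|c|c|c|}
\hline
Interference known from & DB1 & DB2\\ \hline
cache & $a_2+b_1$ & $a_3+b_1$\\
cache & $a_4+c_1$ & $a_5+c_1$\\
DB1 & $b_2+c_2$ & $a_6+b_2+c_2$\\
DB2 & $a_7+b_3+c_3$ & $b_3+c_3$\\ \hline
\end{tabular}
\end{table}

Each row is decoded without the other rows. Each column has one sum for every support of size $2$ or $3$, and repeats no bit. The general scheme consists of rows of these two kinds.

\subsection{Achievable Scheme for Arbitrary $K$, $N$}
A \emph{profile} is a sequence of integers $\mu=(\mu_0,\dots,\mu_K)$ such that $\mu_0=0$ and
\begin{align}
\delta_m:=\mu_{m+1}-(N-1)\mu_m\geq0,\qquad 0\leq m<K.
\end{align}
We attach to it three numbers, each linear in $\mu$:
\begin{align}\label{zud}
z(\mu)=\sum_{m=1}^{K-1}\binom{K-2}{m-1}\delta_m,\quad
u(\mu)=N\sum_{m=1}^{K}\binom{K-1}{m-1}\mu_m,\quad
d(\mu)=N\sum_{m=1}^{K}\binom{K}{m}\mu_m.
\end{align}

\begin{lemma}[Every profile is achievable]\label{lem:scheme}
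Let $\mu$ be a profile and let $z\geq z(\mu)$ be an integer. For messages with $z$ cached and $u(\mu)$ uncached bits, there is a private, zero-error scheme that downloads $d(\mu)$ bits.
\end{lemma}

\begin{proof}
The user numbers the bits of each message, first the cached ones and then the uncached ones, each group in uniformly random order. Since the cached sets are uniform and independent, the $K$ numberings are independent uniform permutations.

Let $W_\theta$ be the desired message. A \emph{block} on a set $T\subseteq[K]\setminus\{\theta\}$ takes a sum $x$ with support $T$, where $x=0$ if $T$ is empty, and requests one bit from every database in one of two ways.
\begin{itemize}
\item \emph{Cache block:} The bits in $x$ are cached. Every database returns $x$ plus a new uncached bit of $W_\theta$.
\item \emph{Download block at database $n$:} The bits in $x$ are uncached. Database $n$ returns $x$, and every other database returns $x$ plus a new uncached bit of $W_\theta$.
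\end{itemize}
For each $T$, the user forms $\delta_{|T|}$ cache blocks, and $\mu_{|T|}$ download blocks at each database. Bit numbers are assigned to blocks by any fixed rule that never uses a bit in two blocks. We check below that there are enough bits.

\medskip\noindent\textbf{Download cost:}
From the blocks on $T$, each database returns $\mu_{|T|}$ sums with support $T$, and $(N-1)\mu_{|T|}+\delta_{|T|}=\mu_{|T|+1}$ sums with support $T\cup\{\theta\}$. Thus, whatever $\theta$ is,
\begin{align}\label{template}
\text{each database returns exactly $\mu_{|S|}$ sums with support $S$, for every $S\subseteq[K]$.}
\end{align}
So there are $d(\mu)$ sums in all, and any given message occurs in $u(\mu)$ of them.

\medskip\noindent\textbf{Supply of bits and decodability:}
By the last count, the blocks use exactly $u(\mu)$ uncached bits of $W_\theta$, and at most $u(\mu)$ uncached bits of any other message $W_k$. They use one cached bit of $W_k$ for each cache block with $k\in T$. Since $\binom{K-2}{m-1}$ of the sets $T$ of size $m$ contain $k$, this amounts to $z(\mu)$ bits. Hence there are enough bits. In every block the user knows $x$ and subtracts it, and so recovers all $u(\mu)$ uncached bits of $W_\theta$.

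\medskip\noindent\textbf{Privacy:}
A query lists its sums in a fixed order of supports, and names the bits by their true positions. By \eqref{template}, the list of supports does not depend on $\theta$. A database receives one sum from each block, so no bit occurs twice in its query. For each message, the named positions are therefore the values of a uniform permutation at distinct fixed arguments. They form a uniformly random tuple of distinct positions, independently across messages. So the query has the same distribution for every $\theta$. It is independent of $W_{1:K}$, and the answer is a fixed function of the query and $W_{1:K}$. This gives \eqref{privacy}.
\end{proof}

\subsection{Corner Points and Non-Corner Points}
\begin{proof}[Proof of Theorem~\ref{thm:outer}]
For $s\geq1$, \eqref{zu} gives
\begin{align*}
\frac{u_s}{z_s}=\frac{N(K-1)}{s}\sum_{i=0}^{K-1-s}(N-1)^i\prod_{j=1}^{i}\frac{K-s-j}{s+j}.
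\end{align*}
This decreases strictly in $s$ and equals $N$ at $s=K-1$, so the $r_s$ are ordered as stated.

For $0\leq s\leq K-1$, define the profile $\mu^{(s)}$ by
\begin{align}
\mu^{(s)}_m=0\quad (m\leq s),\qquad \mu^{(s)}_m=(N-1)^{m-s-1}\quad (m>s).
\end{align}
It has $\delta_s=1$ and $\delta_m=0$ for $m\neq s$, so the three numbers in \eqref{zud} are $z_s$, $u_s$ and $d_s$. Now let $r=\alpha r_s+(1-\alpha)r_{s+1}$, with $0\leq s\leq K-2$ and rational $\alpha\in[0,1]$. Choose integers $p,q\geq0$, not both zero, with $pL_s/(pL_s+qL_{s+1})=\alpha$. Apply Lemma~\ref{lem:scheme} with $z=z(\mu)$ to
\begin{align}\label{mix}
\mu=p\,\mu^{(s)}+q\,\mu^{(s+1)}.
\end{align}
By linearity, $L=pL_s+qL_{s+1}$, $z(\mu)/L=r$ and $d(\mu)/L=\bar D(r)$.

Finally, the profile $p\,\mu^{(K-1)}$ with $z\geq p$ gives the caching ratio $r=z/(z+pN)$ and the normalized cost $1-r$. These ratios include every rational in $[\frac1{N+1},1]$.
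\end{proof}

\section{Converse Proof}\label{sec:conv}
Fix any scheme. For $0\leq m\leq K$, we measure what remains of the individual answers when only the first $m$ messages are unknown:
\begin{align}
h_m=\sum_{n=1}^N H\big(A_n^{[k]}\mid Q_n^{[k]},W_{m+1:K}\big).
\end{align}
By \eqref{privacy}, $h_m$ does not depend on $k$. Also, $0\leq h_m\leq D$.

\begin{lemma}[One-step recursion]\label{lem:step}
For $1\leq m\leq K$, we have $h_m\geq(1-mr)L+\frac1N h_{m-1}-o(L)$.
\end{lemma}

\begin{proof}
Take $W_m$ as the desired message, drop the superscript $[m]$, and let $V=(\mathbb H,Q_{1:N},W_{m+1:K})$. For every database $n$,
\begin{align}
L+H(A_n\mid Q_n,W_{m:K})&=H(W_m,A_n\mid V) \label{c1}\\
&\leq H(A_{1:N},Z\mid V)+o(L) \label{c2}\\
&\leq h_m+mrL+o(L). \label{c3}
\end{align}
Here \eqref{c1} is the chain rule. Indeed, $W_{1:m}$ is independent of $V$ by \eqref{indep}. Hence $H(W_m\mid V)=L$, and by \eqref{answer} the distribution of $A_n$ given $(V,W_m)$ depends only on $(Q_n,W_{m:K})$. Inequality \eqref{c2} holds because $H(W_m,A_n\mid A_{1:N},Z,V)=o(L)$ by \eqref{reliability}. Inequality \eqref{c3} is subadditivity: $\sum_j H(A_j\mid V)\leq h_m$, and $V$ determines all of $Z$ except the $mrL$ bits cached from $W_{1:m}$. Averaging over $n$ turns the left side of \eqref{c1} into $L+h_{m-1}/N$.
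\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Lemma~\ref{lem:step} is the recursion for $\ell_m$ in \eqref{lines}, as an inequality. Starting from $h_0\geq0$, it gives $D\geq h_m\geq\ell_m(r)L-o(L)$ for every $m\in[K]$.
\end{proof}

\section{Further Examples}
Table~\ref{tab:profiles} evaluates \eqref{zud} for $K=4$, $N=2$. The first three rows are the corner points, at which the two bounds agree. The last row is a non-corner point, obtained by adding the first two profiles.

\begin{table}[ht]
\centering
\caption{Profiles for $K=4$, $N=2$.}
\label{tab:profiles}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Profile & $(\mu_1,\mu_2,\mu_3,\mu_4)$ & $(z,u,d)$ & $r$ & $\bar D(r)$ & $\tilde D(r)$\\ \hline
$\mu^{(1)}$ & $(0,1,1,1)$ & $(1,14,22)$ & $1/15$ & $22/15$ & $22/15$\\
$\mu^{(2)}$ & $(0,0,1,1)$ & $(2,8,10)$ & $1/5$ & $1$ & $1$\\
$\mu^{(3)}$ & $(0,0,0,1)$ & $(1,2,2)$ & $1/3$ & $2/3$ & $2/3$\\
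$\mu^{(1)}+\mu^{(2)}$ & $(0,1,2,2)$ & $(3,22,32)$ & $3/25$ & $32/25$ & $31/25$\\ \hline
\end{tabular}
\end{table}

\section{Gap Analysis}\label{sec:gap}
We compare the outer bound with the function
\begin{align}
f(r)=\frac{N(1-r)^2}{N-1+r}.
\end{align}
It is convex on $[0,1]$, since it equals $N(N^2/w-2N+w)$ with $w=N-1+r$.

\begin{lemma}[Two-sided estimate of the outer bound]\label{lem:sandwich}
For $N\geq2$, $K\geq2$ and $0\leq r\leq\frac1{N+1}$,
\begin{align}
\frac{K}{K+1}f(r)\leq\bar D(r)\leq f(r).
\end{align}
\end{lemma}

\begin{proof}
By continuity, we may assume that $r$ is rational. Let $\mu$ be its profile \eqref{mix}, and put
\begin{align}
y_j=\sum_{i=0}^{K-2}\binom{K-2}{i}\mu_{i+j},\qquad j=0,1,2.
\end{align}
Fix two messages. Among the sums returned by one database, $y_0$ contain neither, $y_1$ contain only the first, $y_1$ contain only the second, and $y_2>0$ contain both. In these terms, \eqref{zud} reads
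\begin{align*}
z=y_2-(N-1)y_1,\qquad u=N(y_1+y_2),\qquad d=N(y_0+2y_1+y_2).
\end{align*}
With $L=z+u$, we get $(1-r)L=u$, $(N-1+r)L=N^2y_2$ and $\bar D(r)L=d$. Therefore,
\begin{align}\label{ratio}
\frac{\bar D(r)}{f(r)}=\frac{(y_0+2y_1+y_2)\,y_2}{(y_1+y_2)^2}.
\end{align}

The upper estimate is thus equivalent to $y_0y_2\leq y_1^2$. Consider sequences $\nu$ that consist of zeros (possibly none) followed by positive terms, and whose ratios $\nu_m/\nu_{m+1}$ are non-decreasing, where $0/0=0$. The profile \eqref{mix} is such a sequence: its ratios are $0$ for $m\leq s$, at most $\frac1{N-1}$ for $m=s+1$, and equal to $\frac1{N-1}$ afterwards. The property survives when we pass to the sequence of adjacent sums $\nu_m+\nu_{m+1}$, because of the mediant inequality
\begin{align*}
\frac{\nu_m}{\nu_{m+1}}\leq\frac{\nu_m+\nu_{m+1}}{\nu_{m+1}+\nu_{m+2}}\leq\frac{\nu_{m+1}}{\nu_{m+2}},
\end{align*}
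in which all three terms are $0$ if $\nu_{m+1}=0$. By Pascal's rule, $K-2$ such steps turn $\mu$ into $(y_0,y_1,y_2)$. Hence $y_0y_2\leq y_1^2$.

For the lower estimate, let $t_1,\dots,t_M$ be the support sizes of the $M=y_0+2y_1+y_2$ sums returned by one database. Counting messages and ordered pairs of messages gives
\begin{align*}
\sum_i t_i=K(y_1+y_2),\qquad \sum_i t_i^2=K(y_1+y_2)+K(K-1)y_2\leq K(K+1)y_2,
\end{align*}
where $y_1\leq y_2$ because $z\geq0$. The Cauchy--Schwarz inequality $(\sum_i t_i)^2\leq M\sum_i t_i^2$ now shows that \eqref{ratio} is at least $\frac K{K+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Corollary~\ref{cor:match}, the gap is zero for $r\leq\rho_K$ and for $r\geq\rho_2=\frac1{N+1}$. In between, it is at most $f-\tilde D$, which is convex on each interval $[\rho_{m+1},\rho_m]$. So it suffices to bound $\gamma_m=f(\rho_m)-\tilde D(\rho_m)$ for $2\leq m\leq K$. From \eqref{corners} and $(N-1)G_m=N^m-1$,
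\begin{align}
\gamma_m=\frac{N(G_m-1)^2}{N^mG_m}-\frac{N(G_m-m)}{(N-1)G_m}
=\frac{N}{N^m-1}\left(m-2-\frac{G_m-N-1}{N^m}\right).
\end{align}
Thus $\gamma_2=0$. For $m\geq3$, we have $\gamma_m\leq\frac{N(m-2)}{N^m-1}$, and this bound decreases in both $N$ and $m$. It equals $\frac3{26}<\frac16$ at $(N,m)=(3,3)$, and $\frac8{63}<\frac16$ at $(N,m)=(2,6)$. This leaves $N=2$ with $m=3,4,5$, where $\gamma_m=\frac17,\frac16,\frac{17}{124}$. The gap is therefore at most $\frac16$.

For $N=2$ and $K\geq4$, \eqref{corners} gives $\tilde D(\frac1{15})=\frac{22}{15}$. By Lemma~\ref{lem:sandwich}, $\bar D(\frac1{15})\to f(\frac1{15})=\frac{49}{30}$ as $K\to\infty$. So the gap at $r=\frac1{15}$ tends to $\frac16$.
\end{proof}

\section{Conclusion}
We gave short proofs of the outer and inner bounds of \cite{WBU} for cache-aided PIR with unknown and uncoded prefetching, of the ranges in which they agree, and of their worst-case gap $\frac16$ for $N\geq2$. The outer bound follows from a block construction that is linear in the profile, the inner bound from one entropy recursion, and the gap from the log-concavity of the profile. Lemma~\ref{lem:sandwich} also bounds the rate at which the outer bound approaches its limit in $K$. The bounds themselves are unchanged, and we do not determine $D^*(r)$ for $K\geq4$ and $r_1<r<r_{K-2}$.

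\end{document}
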